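\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}

\title{Thinned Stochastic Gradients for Nonlinear Semi-Supervised AUC Optimization:\\ The $O(1/T)$ Rate in Square-Root Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel methods for semi-supervised AUC optimization must process very large unlabeled datasets. The quadruply stochastic gradient algorithm of Shi et al.\ (2019) reaches pointwise squared error $O(1/T)$ from $T$ data triplets, using $O(T)$ memory and $O(T^2)$ time. We give a one-pass algorithm, Thin-S2AUC, which reaches the same rate with $O(\sqrt T)$ stored instances and $O(T\log^3T)$ expected time. In terms of the memory $m$, the rate improves from $O(1/m)$ to $O(1/m^2)$. The result holds for every bounded kernel and every smooth convex Lipschitz pairwise loss, with no condition on the dimension or the kernel spectrum. Its dependence on the regularization parameter also improves, from $\lambda^{-4}$ to $\lambda^{-2}$. We prove matching lower bounds: once $m$ exceeds the squared condition number, the minimax error with $T$ triplets and $m$ kernel terms is $\Theta(\lambda^{-2}(1/T+1/m^2))$, with no logarithmic gap. We also prove that no model built from $m$ Fourier features can improve on $1/m$.
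\end{abstract}

\section{Introduction}

In many classification tasks labels are scarce, unlabeled instances are plentiful, and the classes are imbalanced. The area under the ROC curve (AUC) is a natural objective for such tasks. Sakai et al.~\cite{sakai} and Xie and Li~\cite{xie} showed how unlabeled data can enter this objective without bias. The kernel versions of their methods, however, take time cubic in the sample size.

Shi et al.~\cite{shi19} removed this bottleneck with QSG-S2AUC, which extends the doubly stochastic gradient (DSG) method~\cite{dai}. Each iteration draws a positive, a negative and an unlabeled instance, and appends a random Fourier feature to the model. Let $\kappa$ bound the kernel, let $M$ and $L$ be the Lipschitz and smoothness constants of the loss, and let $\lambda$ be the regularization parameter. Put
\[
G=\kappa M/\lambda,\qquad K=\kappa L/\lambda .
\]
Thus $G$ bounds the values of the optimal solution $f^*$, and $K$ is the condition number. For Fourier features and step sizes of order $1/(\lambda t)$, Theorem~1 of~\cite{shi19} reads
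\begin{equation}\label{eq:old}
\E|f_{T+1}(x)-f^*(x)|^2=O\big((1+K^2)G^2/T\big).
\end{equation}

The exponent of $T$ in (\ref{eq:old}) cannot be improved. But the model grows by one term per iteration, so a memory or prediction budget $m$ only yields error $O(1/m)$. We show that the same budget can yield $O(1/m^2)$, and that this is optimal.

Our algorithm compresses the stochastic gradients as they arrive, by balancing them against each other. The compression error may be large in the norm of the function space, but it is small at each fixed point. Since the loss is nonlinear, this error would bias all later gradients. We remove the bias by drawing a few triplets in advance and tracking the uncompressed iterate exactly on them. Table~\ref{tab} compares the guarantees.

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
\textbf{Algorithm}&\textbf{Reference}&\textbf{Squared error}&\textbf{Time}&\textbf{Space}\\
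\midrule
Kernel SGD&\cite{kivinen,rakhlin}&$G^2/T$&$T^2$&$T$\\
QSG-S2AUC&\cite{shi19}&$(1+K^2)G^2/T$&$T^2$&$T$\\
\midrule
Thin-S2AUC, $N=1$&Theorem~\ref{thm:main}&$(1+K^2)G^2/T$&$T(K\log^{3/2}T+\log^3T)$&$\sqrt T$\\
Thin-S2AUC, $N\approx K^2$&Theorem~\ref{thm:main}&$G^2/T$&$T(K^2+\log^3T)$&$\sqrt T+K^2$\\
\bottomrule
\end{tabular}
\caption{Upper bounds with $T$ triplets, up to absolute constants. Space counts numbers and instances, and our time bounds are in expectation. By Theorem~\ref{thm:lower}, error $O(G^2/T)$ requires $\Omega(T)$ samples and $\Omega(\sqrt T)$ kernel terms.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Contributions.}
\begin{enumerate}
\item We prove pointwise error $O(G^2/T)$ with working memory $O(\sqrt T+K^2)$ and time nearly linear in $T$. Compared with (\ref{eq:old}), this halves the memory exponent and removes the factor $1+K^2$.
\item We prove the lower bound $\Omega(G^2(1/T+1/m^2))$ for models with $m$ kernel terms and for arbitrary models with $m$ bits. For $m$ Fourier features we prove $\Omega(G^2/m)$. Hence no new analysis or step size could give our rate for QSG-S2AUC itself.
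\end{enumerate}

\section{Related Works}
We discuss methods that limit the size of a kernel model, and then scalable AUC optimization.

\subsection{Kernel Approximation}
Random Fourier features~\cite{rahimi} underlie DSG~\cite{dai}, whose square loss analysis was refined in~\cite{lin} at the same computational cost. For ridge regression, $O(\sqrt T\log T)$ features suffice for excess risk $O(T^{-1/2})$~\cite{rudi}, which is a different criterion from (\ref{eq:old}). Budgeted methods~\cite{wang,koppel} keep a subset of the support vectors and control the compression error in the Hilbert norm. That norm cannot give our rate: the average of $2m$ orthonormal vectors has squared distance $1/(4m)$ from the span of any $m$ of them.

Our closest technical predecessors compress a kernel mean by discrepancy methods~\cite{phillips,karnin,dwivedi,shetty}, often with the self-balancing walk of Alweiss, Liu and Sawhney~\cite{als}. For $m$ output points, Table~1 of~\cite{carrell} lists pointwise squared error of order $\log^2m/m^2$ in nearly linear time, and $1/m^2$ in time cubic in the input size. Streaming versions have been developed for attention~\cite{express,chen}, and thinning has been applied to Nadaraya--Watson and ridge regression~\cite{gong}. Thinning the output of kernel SGD would already give a small final model, but training would still need linear memory and quadratic time. We know of no earlier method that attains (\ref{eq:old}) for all bounded kernels and smooth convex losses with $O(\sqrt T)$ working memory.

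We borrow several ideas. The induction in Lemma~\ref{lem:halve} follows~\cite{als,dwivedi}, and steps other than $\pm1$ were used to avoid a logarithm in~\cite{liu}. Buffers with geometrically varying capacities come from~\cite{kll,karnin,shetty}. Refining a number only until it can be compared with a uniform variable is the series method~\cite{devroye}. Rare, reweighted corrections are a standard way to remove bias~\cite{rhee}. What we add is a halving rule with integer multiplicities, which is fast and loses no logarithm in the final error, and the advance sampling that makes exact corrections possible without storing the iterate.

\subsection{Large Scale AUC Optimization}
One-pass algorithms are available for linear scorers~\cite{ying,lei}. For kernels, the DSG approach has also been applied to supervised AUC maximization~\cite{dang} and to ordinal regression~\cite{shi20}, again with a model that grows linearly. AlQuabeh et al.~\cite{alquabeh} report sublinear regret for pairwise learning with $O(\sqrt T\log T)$ Fourier features. By Theorem~\ref{thm:lower}(d), a model of that form and size cannot satisfy (\ref{eq:old}) in general.

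\section{Preliminaries}
\subsection{Semi-Supervised AUC Optimization}
A triplet $z=(x^p,x^n,x^u)$ consists of independent draws from the positive set $D_p$, the negative set $D_n$ and the unlabeled distribution $p$. Write $f(z)=(f(x^p),f(x^n),f(x^u))$. For a pairwise loss $l$ and $\gamma\in[0,1]$, define
\[
F(y)=\gamma\, l(y_1,y_2)+(1-\gamma)\big(l(y_1,y_3)+l(y_3,y_2)-\tfrac12\big),\qquad y\in\R^3 .
\]
Let $\cH$ be the reproducing kernel Hilbert space of a kernel $k$, with norm $\|\cdot\|$. As in~\cite{shi19}, the target is
\[
f^*=\arg\min_{f\in\cH}\ R_{\rm PNU}(f)+\frac\lambda2\|f\|^2,\qquad R_{\rm PNU}(f)=\E_zF(f(z)).
\]
For $g\in\R^3$ let $\Phi_zg=g_1k(x^p,\cdot)+g_2k(x^n,\cdot)+g_3k(x^u,\cdot)$. Then
\begin{equation}\label{eq:grad}
\nabla R_{\rm PNU}(f)=\E_z\Phi_z\nabla F(f(z)),\qquad \lambda f^*=-\nabla R_{\rm PNU}(f^*).
\end{equation}
Replacing $(k,\lambda)$ by $(k/\kappa,\lambda/\kappa)$ leaves $f^*$, $G$ and $K$ unchanged. \emph{We therefore take $\kappa=1$ in the algorithms and proofs.} In particular, $\|\Phi_zg\|\le\|g\|_1$ and $|f^*(x)|\le\|f^*\|\le G$.

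Drawing a triplet or a uniform number, evaluating $k$ or $\nabla F$, and an elementary real operation each take unit time. A memory cell holds one number or one instance. An instance is an index if the data are stored externally, and otherwise consists of $d$ numbers in dimension $d$.

\subsection{Sub-Gaussian Errors}
A random element $W$ of $\cH$ or $\R$ is \emph{$\sigma^2$-sub-Gaussian} if $\E e^{\langle u,W\rangle}\le e^{\sigma^2\|u\|^2/2}$ for every fixed $u$. In the real case this has the standard consequences
\begin{equation}\label{eq:subg}
\Pr(|W|>s)\le2e^{-s^2/(2\sigma^2)},\quad \E W^2\le\sigma^2,\quad \E W^4\le16\sigma^4,\quad \E e^{W^2/(4\sigma^2)}\le\sqrt2 .
\end{equation}
An \emph{atom} is one of the functions $\pm k(x,\cdot)$, or $0$. Atoms have norm at most one.

\section{Thinned Stochastic Semi-Supervised AUC Maximization}
Fix $T=4^J$ and $N$, where $J,N\ge1$ are integers. For $r\ge1$ put
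\[
c_r=4\ln(r+2),\qquad \delta_r=(r+2)^{-2},\qquad\text{and let}\quad C_0=8\sum_{r\ge1}c_r/r^2<\infty .
\]

\subsection{Thinned Stochastic Gradients}

\paragraph{Sketches.} Algorithm~\ref{alg:halve} replaces $2n$ atoms by roughly $n$ atoms of twice the weight. We use it to maintain $J+1$ sketches of a stream of atoms $a_1,a_2,\dots$, from coarse ($j=0$) to fine ($j=J$).

Sketch $j$ has initially empty lists at levels $0,\dots,H$, where $H=2J-j$. New atoms enter level $0$. A level $i<H$ has depth $r=H-i$ and capacity
\[
b_r=2\lceil r^22^{j-r}\rceil .
\]
When its list reaches this capacity, the list is emptied and its atoms are passed to \textbf{Halve} with parameter $r$. The returned atoms enter level $i+1$ one at a time, under the same rule. Level $H$ is never halved. After $t$ insertions the sketch represents
\[
S_t^j=\sum_{i=0}^H2^i\cdot(\text{sum of the atoms at level }i).
\]

\paragraph{Iterates.} The gradient in round $t$ will be $\zeta_t=Ma_t+\psi_t$, where $a_t$ is an atom and $\psi_t$ is a correction that is usually zero. Define
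\begin{equation}\label{eq:iter}
h_t=-\frac1{\lambda t}\sum_{s<t}\zeta_s,\qquad
f_t^j=-\frac1{\lambda t}\Big(MS_{t-1}^j+\sum_{s<t}\psi_s\Big).
\end{equation}
Then $h_1=0$ and $h_{t+1}=h_t-\eta_t(\zeta_t+\lambda h_t)$ with $\eta_t=1/(\lambda(t+1))$. The function $h_t$ is never stored.

Let $z_t$ be the triplet of round $t$, and put
\[
\sigma_{t,j}^2=C_0G^24^{J-j}/t,\qquad \tau_{t,j}=9\sqrt J\,\sigma_{t,j}.
\]
Set $y_t^0=f_t^0(z_t)$. For $j\ge1$, obtain $y_t^j$ by clipping each coordinate of $f_t^j(z_t)$ to the interval of radius $\tau_{t,j}$ around the same coordinate of $y_t^{j-1}$. These are successively finer estimates of $h_t(z_t)$.

\paragraph{The atom.} For $g=\nabla F(y)$, let $0=\beta_0(y)\le\beta_1(y)\le\dots\le\beta_6(y)\le M$ be the partial sums of the positive and negative parts $g_1^+,g_1^-,g_2^+,g_2^-,g_3^+,g_3^-$. If $\beta_{\nu-1}(y)\le U<\beta_\nu(y)$, let $Q_z(y,U)$ be the $\nu$-th of
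\[
k(x^p,\cdot),\ -k(x^p,\cdot),\ k(x^n,\cdot),\ -k(x^n,\cdot),\ k(x^u,\cdot),\ -k(x^u,\cdot).
\]
If $U\ge\beta_6(y)$, let $Q_z(y,U)=0$. For $U$ uniform on $[0,M]$ we have
\begin{equation}\label{eq:quant}
M\,\E_UQ_z(y,U)=\Phi_z\nabla F(y).
\end{equation}
We take $a_t=Q_{z_t}(y_t^J,U_t)$ with a fresh uniform $U_t$. A coarse sketch often determines this atom already. Lemma~\ref{lem:eval} shows that we may stop refining as soon as
\begin{equation}\label{eq:test}
\min_{1\le\nu\le6}|U_t-\beta_\nu(y_t^j)|>L\tau_{t,j}.
\end{equation}

\paragraph{The correction.} Let $I_1,\dots,I_T$ be independent Bernoulli variables with means $q_t=\min\{1,N/\sqrt{tT}\}$. Call $t$ an \emph{anchor round} if $I_t=1$, and set
\begin{equation}\label{eq:corr}
\psi_t=\frac{I_t}{q_t}\,\Phi_{z_t}\big(\nabla F(h_t(z_t))-\nabla F(y_t^J)\big).
\end{equation}
This requires the exact value $h_t(z_t)$, which cannot be recovered from the sketches. We therefore draw the triplets of all anchor rounds before training starts. For each of them we accumulate the three numbers $\sum_{s<t}\zeta_s(z_t)$ as the gradients are produced.

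\subsection{Thin-S2AUC Algorithms}
Algorithm~\ref{alg:train} gives the training procedure. Its output is a kernel expansion, and prediction evaluates that expansion.

\begin{algorithm}[ht]
\caption{$\hat f=$ \textbf{Thin-S2AUC}$(T,N,\lambda,M,L)$}\label{alg:train}
\begin{algorithmic}[1]
\STATE Draw $I_1,\dots,I_T$ and record $\mathcal A=\{t:I_t=1\}$. If $|\mathcal A|$ passes $3N+2J$, abort and return $0$.
\STATE For each $s\in\mathcal A$, draw and store $z_s$, and set $\rho_s=0\in\R^3$.
\FOR{$t=1,\dots,T$}
\STATE Draw $U_t$ uniformly from $[0,M]$.
\IF{$t\notin\mathcal A$}
\STATE Draw $z_t$. Compute $y_t^0,y_t^1,\dots,y_t^j$, stopping when (\ref{eq:test}) holds or $j=J$.
\STATE Set $a_t=Q_{z_t}(y_t^j,U_t)$ and $\psi_t=0$.
\ELSE
\STATE Compute $y_t^J$ and set $a_t=Q_{z_t}(y_t^J,U_t)$.
\STATE Compute and store $\psi_t$ from (\ref{eq:corr}), using $h_t(z_t)=-\rho_t/(\lambda t)$.
\ENDIF
\STATE Insert $a_t$ into every sketch. Add $\zeta_t(z_s)$ to $\rho_s$ for all $s\in\mathcal A$ with $s>t$.
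\ENDFOR
\RETURN $\hat f=f_{T+1}^J$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textbf{Halve}$(a_1,\dots,a_{2n};r)$}\label{alg:halve}
\begin{algorithmic}[1]
\STATE Let $v_i=(a_{2i-1}-a_{2i})/2$ for $i=1,\dots,n$.
\REPEAT
\FOR{$i=1,\dots,n$}
\STATE Set $\mu_i=-c_r^{-1}\sum_{s<i}\epsilon_s\langle v_s,v_i\rangle$.
\STATE Draw $\epsilon_i$ from the two odd integers surrounding $\mu_i$, with mean $\mu_i$. If $\mu_i$ is an odd integer, set $\epsilon_i=\mu_i$.
\ENDFOR
\UNTIL{$\sum_i|\epsilon_i|\le(1+\delta_r)n$}
\RETURN $(1+\epsilon_i)/2$ copies of $a_{2i-1}$ and $(1-\epsilon_i)/2$ copies of $a_{2i}$, for each $i$. A negative count means that many copies of the negated atom.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
We now bound the error and the cost of Thin-S2AUC under the following assumptions.

\begin{assumption}[Bounded kernel]\label{as:k}
The kernel is measurable and positive semidefinite, $\cH$ is separable, and $k(x,x)\le\kappa$ for all $x$.
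\end{assumption}
\begin{assumption}[Convex and smooth loss]\label{as:L}
The loss is convex and differentiable, and $\|\nabla F(y)-\nabla F(y')\|_1\le L\|y-y'\|_\infty$ for all $y,y'$.
\end{assumption}
\begin{assumption}[Bounded derivative]\label{as:M}
$\|\nabla F(y)\|_1\le M$ for all $y$, where $M>0$.
\end{assumption}

These correspond to Assumptions 1, 3 and 4 of~\cite{shi19}, together with the convexity used in its proof. The aggregate constants $M$ and $L$ of that paper can serve here, up to a factor $2$ in $L$. Its assumption on random features is not needed.

Following~\cite{dai,shi19}, we split the error at an intermediate function:
\begin{equation}\label{eq:split}
|f_{T+1}^J(x)-f^*(x)|^2\le2\underbrace{|f_{T+1}^J(x)-h_{T+1}(x)|^2}_{\text{thinning}}+2\underbrace{\|h_{T+1}-f^*\|^2}_{\text{sampling}} .
\end{equation}
Lemmas~\ref{lem:halve} and~\ref{lem:sketch} control the first term, and Lemmas~\ref{lem:eval} and~\ref{lem:sgd} control the second. The lemmas concern the algorithm without the abort rule in line 1. The proofs are in the Appendix.

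\begin{lemma}[Error due to one halving]\label{lem:halve}
For every input, \textbf{Halve} returns at most $(1+\delta_r)n$ atoms, using $O(n)$ cells and $O(n^2)$ expected time. Twice the sum of the output minus the sum of the input is $8c_r$-sub-Gaussian.
\end{lemma}

\begin{lemma}[Error due to thinning]\label{lem:sketch}
Let each inserted atom depend arbitrarily on the past, and let each call of \textbf{Halve} use fresh randomness. For $t\le T$ and $0\le j\le J$, the error $S_t^j-\sum_{s\le t}a_s$ is $C_0t4^{J-j}$-sub-Gaussian. Sketch $j$ always occupies $O(2^j+J)$ cells, and its $T$ insertions take $O(4^jJ^3+T)$ expected time.
\end{lemma}

By (\ref{eq:iter}), it follows that for every fixed $x$ and $t\le T+1$,
\begin{equation}\label{eq:point}
f_t^j(x)-h_t(x)\ \text{ is $\sigma_{t,j}^2$-sub-Gaussian.}
\end{equation}

\begin{lemma}[Error and cost of evaluation]\label{lem:eval}
We have $\E\|y_t^J-h_t(z_t)\|_\infty^2\le21C_0G^2/t$. If (\ref{eq:test}) holds, then $Q_{z_t}(y_t^j,U_t)=Q_{z_t}(y_t^J,U_t)$. With this stopping rule, evaluating the sketches in round $t$ takes $O(J^2+KJ^{3/2}\sqrt{T/t})$ expected time.
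\end{lemma}

\begin{lemma}[Error due to sampling]\label{lem:sgd}
$\displaystyle \E\|h_{T+1}-f^*\|^2\le\frac{G^2}{T}\Big(16+84C_0\frac{K^2}{N}\Big)$.
\end{lemma}

\begin{theorem}[Convergence in square-root memory]\label{thm:main}
Under Assumptions~\ref{as:k}--\ref{as:M}, Thin-S2AUC draws at most $T$ triplets, always uses $O(\sqrt T+N)$ cells, and takes expected time $O(T(N+K\log^{3/2}T+\log^3T))$. For every fixed nonempty finite set $X$ of instances,
\[
\E\max_{x\in X}|\hat f(x)-f^*(x)|^2\le\frac{G^2}{T}\Big(33+8C_0\ln(2|X|)+168C_0\frac{K^2}{N}\Big).
\]
In particular, $N=\max\{1,\lceil K^2\rceil\}$ gives, for every $x$,
\[
\E|\hat f(x)-f^*(x)|^2=O\Big(\frac{\kappa^2M^2}{\lambda^2T}\Big),
\]
with memory and prediction time $O(\sqrt T+K^2)$ and expected training time $O(T(K^2+\log^3T))$. All implied constants are absolute.
\end{theorem}

\begin{remark}
Take $T\approx t^2$ with $K$ fixed. Then Thin-S2AUC uses as many cells as $t$ iterations of QSG-S2AUC up to a constant, and the same time up to a factor $\log^3t$. Its error is $O(1/t^2)$ rather than $O(1/t)$. It draws more triplets within this budget, which is unavoidable by Theorem~\ref{thm:lower}(a).
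\end{remark}

\begin{remark}
The square loss $(1-u+v)^2$ used in the experiments of~\cite{shi19} has an unbounded derivative, but it can be covered as follows. Comparing the objective at $f^*$ and at $0$ gives $\|f^*\|^2\le4/\lambda$, so $|f^*(x)|\le2\sqrt{\kappa/\lambda}$. Continue the loss linearly where $|1-u+v|>1+4\sqrt{\kappa/\lambda}$. This preserves (\ref{eq:grad}) at $f^*$, and hence preserves the minimizer. Theorem~\ref{thm:main} applies to the modified loss with $L=16$ and $M=8+32\sqrt{\kappa/\lambda}$.
\end{remark}

\section{Lower Bounds}
Our lower bounds use the Gaussian kernel and fixed, known labeled sets. Only the unlabeled distribution varies. For a possibly randomized method with output $\hat f$, define
\[
\mathcal E=\sup_p\ \sup_{x\in\chi}\ \E|\hat f(x)-f^*(x)|^2 ,
\]
where $p$ ranges over discrete distributions and $\chi$ is the union of $D_p$, $D_n$ and the support of $p$.

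\begin{theorem}[Lower bounds]\label{thm:lower}
Let $M,\lambda>0$, $L\ge24\lambda$, $\gamma=1/2$, and $k(x,x')=e^{-(x-x')^2}$ on $\R$. There are finite labeled sets and a loss $l(u,v)=\ell(u-v)$, with $\ell$ nonnegative and nonincreasing, that satisfy Assumptions~\ref{as:k}--\ref{as:M} and have the following properties. Here $c>0$ is an absolute constant and $T,m\ge1$ are arbitrary integers.
\begin{enumerate}
\item[(a)] If the method accesses $p$ through at most $T$ samples, then $\mathcal E\ge cG^2/T$.
\item[(b)] If $\hat f=\sum_{j\le m}\alpha_jk(u_j,\cdot)$, with any real coefficients and centers, then $\mathcal E\ge cG^2/m^2$.
\item[(c)] If $\hat f$ is determined by $m$ bits and a random seed independent of $p$ and the data, then $\mathcal E\ge cG^2/m^2$.
\item[(d)] If $\hat f(x)=\sum_{j\le m}(\alpha_j\cos\omega_jx+\alpha_j'\sin\omega_jx)$, with any real coefficients and frequencies, then $\mathcal E\ge cG^2/m$.
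\end{enumerate}
Parts (b)--(d) allow unlimited samples and time.
\end{theorem}

\begin{corollary}[Optimal trade-off]\label{cor}
Let $K\ge24$, $T\ge4$ and $m\ge C_1K^2$, where $C_1$ is an absolute constant. Among methods that draw at most $T$ triplets and return at most $m$ kernel terms, the minimax pointwise mean squared error under Assumptions~\ref{as:k}--\ref{as:M} is
\[
\Theta\Big(\frac{\kappa^2M^2}{\lambda^2}\Big(\frac1T+\frac1{m^2}\Big)\Big).
\]
Thin-S2AUC attains it while using at most $m$ cells throughout training.
\end{corollary}

\begin{remark}
These are worst-case statements, like (\ref{eq:old}). The hard instances in (b)--(d) spread the data over many kernel widths. Smaller models may suffice under extra conditions on the spectrum.
\end{remark}

\section{Conclusion}
The $O(1/T)$ guarantee for nonlinear semi-supervised AUC optimization can be attained in nearly linear time with $O(\sqrt T)$ stored instances. For $m\ge C_1K^2$, the resulting trade-off between samples, model size and error is optimal up to an absolute constant. The algorithm evaluates the kernel directly, and needs $T$ and upper bounds on $M$ and $L$ as inputs. We have not optimized constants or run experiments. The optimal working memory below the threshold $K^2$, and for nonsmooth losses, is not settled here.

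\appendix
\section{Detailed Proof of Convergence Rate}

Let $\mathcal F_t$ be generated by $(z_s,I_s,U_s)_{s<t}$ and the randomness used by \textbf{Halve} before round $t$. An anchor triplet $z_s$ is drawn early, but before round $s$ it affects only its own register $\rho_s$. That register is not used until round $s$. Hence, in the process without the abort rule, $h_t$ and all $f_t^j$ are $\mathcal F_t$-measurable, and $z_t$, $I_t$, $U_t$ and $\mathcal F_t$ are mutually independent.

\subsection{Proof of Lemma \ref{lem:halve}}
\begin{proof}
Write $c=c_r\ge4$ and $\delta=\delta_r=e^{-c/2}$. First consider one trial of the repeat loop, and let $w_i=\sum_{s\le i}\epsilon_sv_s$. We show by induction that $w_i$ is $c$-sub-Gaussian. This is clear for $w_0=0$.

Fix $u\in\cH$, and put $\alpha=\langle u,v_i\rangle$ and $u'=u-\alpha v_i/c$. Then
\[
\langle u,w_i\rangle=\langle u',w_{i-1}\rangle+\alpha(\epsilon_i-\mu_i).
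\]
Given the past, $\epsilon_i-\mu_i$ is centered and lies in an interval of length $2$. Hoeffding's lemma and the induction hypothesis give
\[
\E e^{\langle u,w_i\rangle}\le\exp\big((c\|u'\|^2+\alpha^2)/2\big).
\]
Since $\|v_i\|\le1$, we have $c\|u'\|^2=c\|u\|^2-2\alpha^2+\alpha^2\|v_i\|^2/c\le c\|u\|^2-\alpha^2$. This completes the induction.

It follows that $\mu_i$ is $(1/c)$-sub-Gaussian. If $|\mu_i|\le1$, then $|\epsilon_i|=1$. Otherwise $\epsilon_i$ has the sign of $\mu_i$, and the conditional mean of $|\epsilon_i|$ is $|\mu_i|$. Therefore
\[
\E(|\epsilon_i|-1)=\E(|\mu_i|-1)^+\le\int_1^\infty2e^{-cs^2/2}\,ds\le\frac2c\,e^{-c/2}\le\frac\delta2 .
\]
Apply Markov's inequality to $\sum_i(|\epsilon_i|-1)\ge0$. The acceptance event $A$ then has probability at least $1/2$. A trial takes $O(n^2)$ time and $O(n)$ cells, which proves the cost bounds.

The number of returned atoms is $\sum_i(|1+\epsilon_i|+|1-\epsilon_i|)/2=\sum_i|\epsilon_i|\le(1+\delta)n$. Twice their sum minus the sum of the input equals $2w_n$.

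The rounding rule commutes with negation, so $(\epsilon_1,\dots,\epsilon_n)$ has the same law as its negative. The event $A$ is invariant under this sign change. Thus $w_n$ is symmetric given $A$, and
\[
\E[e^{\langle u,w_n\rangle}\mid A]=1+\E[\cosh\langle u,w_n\rangle-1\mid A]\le1+2\big(e^{c\|u\|^2/2}-1\big)\le e^{c\|u\|^2}.
\]
Here we used $\cosh\ge1$ and $2s-1\le s^2$. Hence the accepted $2w_n$ is $8c$-sub-Gaussian.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sketch}}
\begin{proof}
Throughout, $r=H-i$. We have $\prod_{r\ge1}(1+\delta_r)\le e^{1/2}<2$. By Lemma~\ref{lem:halve}, at most $2t2^{-i}$ atoms enter level $i$ during the first $t$ insertions. So level $i<H$ is halved at most $2t2^{-i}/b_r$ times, whatever the random outcomes.

\emph{Error.} List these halvings chronologically. If the $\nu$-th occurs at level $i$, let $W_\nu$ be $2^i$ times its error in Lemma~\ref{lem:halve}, and let $V_\nu=8c_r4^i$. Pad both sequences with zeros to a deterministic length. Then $S_t^j-\sum_{s\le t}a_s=\sum_\nu W_\nu$.

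The occurrence, level and input of a call are determined before its randomness is drawn. Given that history, Lemma~\ref{lem:halve} shows that $\exp(\langle u,W_\nu\rangle-V_\nu\|u\|^2/2)$ has mean at most one. By iterated conditioning, so does the product of these factors. Moreover, on every outcome,
\[
\sum_\nu V_\nu\le\sum_{i<H}\frac{16t\,2^ic_r}{b_r}\le8t\sum_{r=1}^H\frac{2^{H-r}c_r}{r^22^{j-r}}\le C_0t2^{H-j}=C_0t4^{J-j}.
\]
This proves the sub-Gaussian bound.

\emph{Memory.} Level $H$ holds at most $2T2^{-H}=2^{j+1}$ atoms. The other capacities sum to at most $2\sum_{r\le H}(r^22^{j-r}+1)\le12\cdot2^j+4J$. During an insertion each level has at most one pending output list, of length at most $b_r$. The total is $O(2^j+J)$.

\emph{Time.} A call at depth $r$ has conditional expected cost $O(b_r^2)$. Up to a constant, the total is at most
\[
\sum_{i<H}T2^{-i}b_r\le2\sum_{i<H}\big(r^2T2^{j-H}+T2^{-i}\big)=O(4^jJ^3+T),
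\]
because $T2^{j-H}=4^j$ and $H\le2J$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:eval}}
\begin{proof}
We drop the subscript $t$. Note that $\sigma_{j-1}=2\sigma_j$.

\emph{Error.} Put $e^j=f^j(z)-h(z)$. Since $z$ is independent of $\mathcal F_t$, (\ref{eq:point}) shows that each coordinate of $e^j$ is $\sigma_j^2$-sub-Gaussian. Let $B$ be the event that $\|e^j\|_\infty>3\sqrt J\sigma_j$ for some $j$. By (\ref{eq:subg}),
\[
\Pr(B)\le6(J+1)e^{-9J/2}\le6\cdot16^{-J}.
\]
Outside $B$ we have $\|f^j(z)-f^{j-1}(z)\|_\infty\le3\sqrt J(\sigma_j+\sigma_{j-1})=\tau_j$ for all $j\ge1$. By induction no clipping occurs, and $y^J-h(z)=e^J$.

On every outcome, each coordinate of $y^j$ lies between those of $y^{j-1}$ and $f^j(z)$. Hence $\|y^J-h(z)\|_\infty\le Y:=\max_j\|e^j\|_\infty$. By (\ref{eq:subg}), $\E Y^4\le48\sum_j\sigma_j^4\le52\sigma_0^4=52\cdot16^J\sigma_J^4$. The Cauchy--Schwarz inequality now gives
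\[
\E\|y^J-h(z)\|_\infty^2\le3\sigma_J^2+\sqrt{\E Y^4\,\Pr(B)}\le(3+\sqrt{312})\sigma_J^2\le21C_0G^2/t .
\]

\emph{Stopping rule.} Clipping ensures $\|y^J-y^j\|_\infty\le\sum_{i>j}\tau_i\le\tau_j$. Since $|a^+-b^+|+|a^--b^-|=|a-b|$ for real $a,b$,
\[
|\beta_\nu(y^J)-\beta_\nu(y^j)|\le\|\nabla F(y^J)-\nabla F(y^j)\|_1\le L\tau_j .
\]
Under (\ref{eq:test}), $U$ is therefore on the same side of $\beta_\nu(y^J)$ as of $\beta_\nu(y^j)$, for every $\nu$. So the two atoms agree.

\emph{Time.} Sketch $j+1$ is evaluated only if (\ref{eq:test}) fails at $j$. As $U$ is independent of $y^j$, this has probability at most $12L\tau_j/M=O(K\sqrt J\,2^{-j}\sqrt{T/t})$. That evaluation costs $O(2^j+J)$, so its expected cost is $O(K\sqrt{JT/t}+J)$. Sketch $0$ costs $O(J)$. Summing over $j$ proves the claim.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sgd}}
\begin{proof}
The vector $y_t^J$ is determined by $\mathcal F_t$ and $z_t$. By (\ref{eq:quant}) and (\ref{eq:corr}),
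\[
\E[\zeta_t\mid\mathcal F_t,z_t]=\Phi_{z_t}\nabla F(y_t^J)+\Phi_{z_t}\big(\nabla F(h_t(z_t))-\nabla F(y_t^J)\big)=\Phi_{z_t}\nabla F(h_t(z_t)).
\]
Thus $\E[\zeta_t\mid\mathcal F_t]=\nabla R_{\rm PNU}(h_t)$ exactly.

If $q_t=1$, then $\|\psi_t\|\le2M$. Otherwise $q_t=N/\sqrt{tT}$, and Lemma~\ref{lem:eval} together with $LG=KM$ gives
\[
\E\|\psi_t\|^2\le\frac{L^2}{q_t}\cdot\frac{21C_0G^2}{t}=21C_0M^2\frac{K^2}N\sqrt{T/t}.
\]
Also $\|Ma_t+\lambda f^*\|\le2M$. So in both cases
\begin{equation}\label{eq:second}
\E\|\zeta_t+\lambda f^*\|^2\le8M^2+2\E\|\psi_t\|^2\le M^2\Big(16+42C_0\frac{K^2}N\sqrt{T/t}\Big).
\end{equation}

Put $\Gamma_t=t(h_t-f^*)$. Then $\Gamma_1=-f^*$ and $\Gamma_{t+1}=\Gamma_t-(\zeta_t+\lambda f^*)/\lambda$. By (\ref{eq:grad}) and convexity,
\[
\E[\langle\Gamma_t,\zeta_t+\lambda f^*\rangle\mid\mathcal F_t]=t\,\langle h_t-f^*,\nabla R_{\rm PNU}(h_t)-\nabla R_{\rm PNU}(f^*)\rangle\ge0 .
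\]
Hence $\E\|\Gamma_{t+1}\|^2\le\E\|\Gamma_t\|^2+\lambda^{-2}\E\|\zeta_t+\lambda f^*\|^2$. Sum over $t$, using (\ref{eq:second}) and $\sum_{t\le T}\sqrt{T/t}\le2T$:
\[
\E\|\Gamma_{T+1}\|^2\le G^2+G^2T\Big(16+84C_0\frac{K^2}N\Big)\le G^2(T+1)\Big(16+84C_0\frac{K^2}N\Big).
\]
Dividing by $(T+1)^2$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
\emph{Error.} Since $\sum_tq_t\le2N$, we have $\E2^{|\mathcal A|}=\prod_t(1+q_t)\le e^{2N}$. The probability of aborting is therefore at most $e^{2N}2^{-3N-2J}\le1/T$. In that case the squared error is at most $G^2$ at every point, which contributes at most $G^2/T$.

Otherwise the output equals that of the process without the abort rule. For that process, (\ref{eq:point}), the last bound in (\ref{eq:subg}) and Jensen's inequality give
\[
\E\max_{x\in X}|f_{T+1}^J(x)-h_{T+1}(x)|^2\le4\sigma_{T+1,J}^2\ln(\sqrt2|X|)\le\frac{4C_0G^2}T\ln(2|X|).
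\]
Substituting this and Lemma~\ref{lem:sgd} into (\ref{eq:split}) gives the stated bound.

\emph{Memory.} The sketches occupy $\sum_{j\le J}O(2^j+J)=O(\sqrt T)$ cells. The anchors, their registers and their corrections occupy $O(N+J)$ cells. The output has $O(\sqrt T+N)$ kernel terms.

\emph{Time.} Updating the registers and evaluating the stored corrections cost $O(N+J)$ per round. Evaluating all sketches in the anchor rounds costs $O((N+J)\sqrt T)$ in total. The remaining costs are at most those of the process without the abort rule. In expectation, insertions cost $O(TJ^3)$ by Lemma~\ref{lem:sketch}, and evaluations cost $O(TJ^2+TKJ^{3/2})$ by Lemma~\ref{lem:eval}. The last statement of the theorem follows from $KJ^{3/2}\le K^2+J^3$.
\end{proof}

\section{Detailed Proof of Lower Bounds}
\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Multiplying $l$ and $\lambda$ by a common factor preserves $f^*$, $G$ and $K$. So assume $M=3$, and thus $G=3/\lambda$.

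\emph{The problem.} Let $\ell'$ equal $-1$ on $(-\infty,\frac1{8\lambda}]$, equal $-\frac12$ on $[\frac1{4\lambda},\frac1\lambda]$, and equal $0$ on $[\frac2\lambda,\infty)$. Interpolate linearly on the two gaps, and set $\ell(2/\lambda)=0$. Then $\ell$ is convex, nonnegative and nonincreasing, $|\ell'|\le1$, and $\ell'$ is $4\lambda$-Lipschitz. The three pairs in $F$ each have weight $1/2$, so the assumptions hold with $M=3$ and $L=24\lambda$.

Take $D_p=\{0\}$ and $D_n=\{-3,-6,\dots,-192\}$. Let $p$ be any distribution on $\{3,6,9,\dots\}$ with all masses at most $1/64$. Write $\bar k_n=\frac1{64}\sum_{x\in D_n}k(x,\cdot)$ and $\bar k_u=\E_{x\sim p}k(x,\cdot)$. We claim that
\begin{equation}\label{eq:closed}
\lambda f^*=\tfrac12k(0,\cdot)+\tfrac14\bar k_u-\tfrac34\bar k_n .
\end{equation}
Let $\lambda f$ denote the right-hand side. Since $\sum_{i\ne0}e^{-9i^2}<10^{-3}$, we have $|\lambda f(0)-\frac12|\le\frac1{32}$, and $|\lambda f(3i)|\le\frac1{32}$ for all integers $i\ne0$. Therefore $\ell'=-\frac12$ on all positive--negative and positive--unlabeled pairs, and $\ell'=-1$ on all unlabeled--negative pairs. It follows that
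\[
-\nabla R_{\rm PNU}(f)=\tfrac14(k(0,\cdot)-\bar k_n)+\tfrac14(k(0,\cdot)-\bar k_u)+\tfrac12(\bar k_u-\bar k_n)=\lambda f .
\]
Strong convexity gives $f=f^*$, which proves (\ref{eq:closed}).

\emph{A family of distributions.} For $n\ge64$, let $x_i=3(n+i)$ for $i=1,\dots,2n$. For $s\in[-1,1]^n$, let $p_s$ give mass $(2-s_i)/(4n)$ to $x_{2i-1}$ and mass $(2+s_i)/(4n)$ to $x_{2i}$. Let $f_s^*$ be the corresponding solution, and put $\Delta_i(f)=f(x_{2i})-f(x_{2i-1})$. By (\ref{eq:closed}),
\[
\Big|\lambda\Delta_i(f_s^*)-\frac{s_i}{8n}\Big|\le2\Big(\frac{3\cdot10^{-3}}{16n}+\frac54e^{-9n^2}\Big)\le\frac1{16n}.
\]
For $s\in\{\pm1\}^n$ this gives $s_i\Delta_i(f_s^*)\ge1/(16\lambda n)$. Call the pair $i$ \emph{wrong} if $s_i\Delta_i(\hat f)\le0$. The squared errors at the two points of a wrong pair sum to at least $\frac12(16\lambda n)^{-2}$. Averaging over the $2n$ points, we obtain
\begin{equation}\label{eq:wrong}
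\E[\text{number of wrong pairs}]\ge n/4\quad\Longrightarrow\quad\mathcal E\ge\tfrac1{16}(16\lambda n)^{-2}.
\end{equation}

\emph{Part (a).} Take $n=64$, $\varepsilon=T^{-1/2}$ and $s=(\pm\varepsilon,0,\dots,0)$. The Kullback--Leibler divergence between the two distributions is at most their $\chi^2$-divergence, which is at most $2\varepsilon^2/n=1/(32T)$. By Pinsker's inequality, the two laws of the output are within total variation distance $1/8$. By (\ref{eq:closed}), the two values of $f_s^*(x_2)$ differ by
\[
\Delta=\frac{\varepsilon(1-e^{-9})}{8\lambda n}\ge\frac{\varepsilon}{1024\lambda}.
\]
The squared distances from any number to these two values sum to at least $\Delta^2/2$. Integrating against the minimum of the two laws shows that the two risks sum to at least $\frac78\cdot\frac{\Delta^2}2$. Hence $\mathcal E\ge cG^2/T$.

\emph{Part (b).} Take $n=64m$ and $s_i=(-1)^i$. We use the following classical consequence of Rolle's theorem~\cite{polya}. A sum $\sum_jP_j(x)e^{\theta_jx}$, with distinct real $\theta_j$ and nonzero real polynomials $P_j$, has at most $\sum_j(\deg P_j+1)-1$ real zeros. Now
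\[
e^{x^2}\hat f'(x)=\sum_{j\le m}2\alpha_je^{-u_j^2}(u_j-x)e^{2u_jx}.
\]
So either $\hat f'$ vanishes identically and every pair is wrong, or $\hat f'$ has fewer than $2m$ zeros.

In the second case, group the pairs into $n/2$ blocks of two consecutive pairs. If neither pair in a block is wrong, then $\hat f'$ takes both signs in the interval spanned by the block, and so vanishes there. These intervals are disjoint. Hence at least $n/2-2m\ge n/4$ pairs are wrong, and (\ref{eq:wrong}) applies.

\emph{Part (c).} Take $n=64m$, and draw $s$ uniformly from $\{\pm1\}^n$. Let $\hat s_i=1$ if $\Delta_i(\hat f)\ge0$, and $\hat s_i=-1$ otherwise. Given the seed, $s$ is still uniform and $\hat s$ lies in a fixed set of at most $2^m$ vectors. For each fixed vector $v$ in this set, $\langle s,v\rangle$ is $n$-sub-Gaussian. The standard bound on the maximum of sub-Gaussian variables gives
\[
\E\langle s,\hat s\rangle\le\sqrt{2nm\ln2}\le n/2 .
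\]
So $s$ and $\hat s$ disagree in at least $n/4$ coordinates on average. Every disagreement is a wrong pair. Thus (\ref{eq:wrong}) applies for some fixed $s$.

\emph{Part (d).} Let $p$ give mass $\frac1{64}(\frac{63}{64})^{i-1}$ to $3i$ for each $i\ge1$. For integers $i\ge0$ we can write $\hat f(3i)=\sum_\nu d_\nu\theta_\nu^{\,i}$, with at most $2m$ distinct complex numbers $\theta_\nu$ of modulus one. This sequence is bounded, and $f^*(3i)\to0$ by (\ref{eq:closed}). Summing geometric series and applying Cauchy--Schwarz, we get
\[
\lim_{n\to\infty}\frac1n\sum_{i=1}^n|\hat f(3i)-f^*(3i)|^2=\sum_\nu|d_\nu|^2\ge\frac{\hat f(0)^2}{2m}.
\]
Fatou's lemma yields $\E\hat f(0)^2\le2m\mathcal E$. Therefore
\[
\Big(\frac{15}{32\lambda}\Big)^2\le f^*(0)^2\le2\E\hat f(0)^2+2\mathcal E\le(4m+2)\mathcal E,
\]
which gives $\mathcal E\ge cG^2/m$.
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
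The lower bound is the larger of the bounds in Theorem~\ref{thm:lower}(a) and (b), after rescaling the kernel by $\kappa$.

For the upper bound, write the memory bound of Theorem~\ref{thm:main} as $C'(\sqrt T+N)$ with $C'\ge1$, and take $C_1=4C'$. Run the algorithm with $N=\lceil K^2\rceil\le m/(2C')$ for $T'$ rounds, where $T'$ is the largest power of $4$ not exceeding $\min\{T,(m/(2C'))^2\}$. Then $T'\ge4$, at most $m$ cells are used, and the error is $O(G^2/T')=O(G^2(1/T+1/m^2))$.
\end{proof}

\end{document}
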